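# A SHORT LEAST-SQUARES PROOF OF THE NECESSARY OPTIMALITY CONDITIONS FOR THE SMOOTH MULTIOBJECTIVE FRACTIONAL CONTINUOUS-TIME PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Jović's necessary conditions for locally weakly efficient solutions of multiobjective fractional continuous-time programs with inequality constraints. As in his theorem, the data are measurable in time and smooth in the decision variable, the relevant gradients are bounded along the solution, and a Mangasarian–Fromovitz condition holds uniformly in time. We choose the multipliers that minimize the $L_2$ norm of the residual in the stationarity equation, and we show that a nonzero residual would yield a better feasible point. No tangent cone, theorem of the alternative or measurable selection is needed. The argument also removes the additional regularity condition of the original theorem, uses the constraint qualification only where constraints are active, and bounds the multipliers explicitly.

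**Key words:** *continuous-time programming, multiobjective fractional programming, optimality conditions, least squares*

**Mathematics Subject Classification:** *90C29, 90C32, 90C46*

## 1 Introduction

Many planning models ask for several ratios, such as output per unit of cost, to be maximized under restrictions that apply at every instant. Such models belong to continuous-time programming, a subject that goes back to Bellman [2]. Zalmai [19] studied the multiobjective fractional case under convexity assumptions. Arutyunov, Zhukovskiy and Marinković [1] later questioned a transposition theorem widely used in the field, and proved a theorem of the alternative under a regularity condition. Their result was applied to vector problems in [11, 13].

For scalar problems, Monte and de Oliveira obtained Karush–Kuhn–Tucker conditions under a full rank assumption, using a uniform implicit function theorem [15], and under a Mangasarian–Fromovitz qualification [16]. The recent approach of [14, 17] passes through asymptotic conditions. It assumes integrable Lipschitz bounds and uses Ekeland's principle, a nonsmooth maximum principle and measurable selection. In optimal control, one often finds multipliers in the dual of $L_\infty$ and then removes their singular parts by the Yosida–Hewitt theorem; see, for instance, [4].

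For the multiobjective fractional problem without convexity, the necessary conditions are the main result of Jović [12, Theorem 3.3]. They are stated under a smoothness assumption (A), a Mangasarian–Fromovitz qualification (MFQ) and the regularity condition (RC) of [1]. His proof is the only earlier one that we know. It uses a tangent cone result from [16], a mean value argument for the integral functionals, and the theorem of the alternative of [1]. The time-dependent weights so obtained are then integrated and normalized.

The proof given here has two steps. The first is to apply a variation only at those times where it is feasible and its first-order estimate is already valid, so that no uniform estimate of remainders is required. The second is to choose all the multipliers at once by least squares. A single inequality shows both that the least-squares problem has a solution and that the resulting multipliers are bounded. Besides elementary measure theory, we use only the existence of a minimizer of a coercive continuous convex function in Hilbert space. Condition (RC) is not needed.

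These devices have precedents. The use of a least-squares residual to prove a theorem of the alternative is classical in finite dimensions; see Dax [5, 6]. The shortest convex combination of gradients is the common descent direction of Fliege and Svaiter [9] and Désidéri [7]. Tröltzsch [18] obtained $L_2$ multipliers for quadratic control problems by solving a dual quadratic problem. Restricting a variation to a measurable set is customary in optimal control, and the passage from ratios to differences is that of Dinkelbach [8], also used in [12]. Our contribution is to combine them into a direct proof of Jović's theorem under weaker hypotheses.

Section 2 fixes the notation and assumptions. Section 3 contains the proof, followed by a comparison with [12] and two examples.

## 2 Preliminaries and Statement of Problem

Let $\Delta=[0,T]$, $J=\{1,\dots,k\}$ and $I=\{1,\dots,m\}$. Given $f_j,g_j,h_i:\Delta\times\mathbb R^n\to\mathbb R$, the problem is

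$$
\begin{aligned}
&\max\ \left(\frac{\int_\Delta f_1(\tau,v(\tau))\,d\tau}{\int_\Delta g_1(\tau,v(\tau))\,d\tau},\dots,\frac{\int_\Delta f_k(\tau,v(\tau))\,d\tau}{\int_\Delta g_k(\tau,v(\tau))\,d\tau}\right)\\
&\ \text{s.t.}\quad h_i(\tau,v(\tau))\ge 0\ \text{ a.e. in }\Delta,\ i\in I,\qquad v\in L_\infty(\Delta;\mathbb R^n).
\end{aligned}
\tag{MFCTP}
$$

Its feasible set is denoted by $\Phi$. As in [12], for every $v\in\Phi$ the integrals are understood to be finite, and

$$
\int_\Delta f_j(\tau,v(\tau))\,d\tau\ge0,\qquad \int_\Delta g_j(\tau,v(\tau))\,d\tau>0,\qquad j\in J. \tag{2.1}
$$

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2$, and $\chi_S$ for the indicator function of a set $S$. We also put $\Lambda=\{\lambda\in\mathbb R^k:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$.

Fix $\hat v\in\Phi$ and let $\hat w_j$ be the value of the $j$-th ratio at $\hat v$. With gradients taken in the second variable, define

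$$
\begin{aligned}
\xi_j&=f_j-\hat w_jg_j, & a_j(\tau)&=\nabla\xi_j(\tau,\hat v(\tau)), && j\in J,\\
\Delta_i&=\{\tau\in\Delta:h_i(\tau,\hat v(\tau))=0\}, & d_i(\tau)&=\nabla h_i(\tau,\hat v(\tau)), && i\in I.
\end{aligned}
$$

By the choice of $\hat w_j$,

$$
\int_\Delta\xi_j(\tau,\hat v(\tau))\,d\tau=0,\qquad j\in J. \tag{2.2}
$$

We use the following assumption at $\hat v$.

**(A)**

- There is $\varepsilon>0$ such that, for almost every $\tau$, all $f_j(\tau,\cdot)$, $g_j(\tau,\cdot)$ and $h_i(\tau,\cdot)$ are continuously differentiable on the ball of radius $\varepsilon$ about $\hat v(\tau)$.
- All $f_j(\cdot,x)$, $g_j(\cdot,x)$ and $h_i(\cdot,x)$ are Lebesgue measurable for each $x\in\mathbb R^n$.
- There are constants $K,H$ with $|a_j(\tau)|\le K$ and $|d_i(\tau)|\le H$ a.e. in $\Delta$, for all $j$ and $i$.

In [12], assumption (A) also requires $h(\cdot,v(\cdot))$ to be essentially bounded for $v\in L_\infty$. We do not need this.

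Assumption (A) gives all the measurability used below. Suppose that $v$ is measurable and $|v-\hat v|<\varepsilon$ on a measurable set $S$. Take simple functions $s_l\to v$. Then $f_j(\tau,v(\tau))=\lim_l f_j(\tau,s_l(\tau))$ a.e. in $S$, so this function is measurable on $S$. The same holds for $g_j$ and $h_i$. In particular the sets $\Delta_i$ are measurable, and so are $a_j$ and $d_i$, as limits of difference quotients.

**Definition 2.1.** The point $\hat v\in\Phi$ is *locally weakly efficient* if there is $\rho>0$ such that no $v\in\Phi$ with $|v(\tau)-\hat v(\tau)|\le\rho$ a.e. satisfies

$$
\frac{\int_\Delta f_j(\tau,v(\tau))\,d\tau}{\int_\Delta g_j(\tau,v(\tau))\,d\tau}>\hat w_j\quad\text{for all } j\in J. \tag{2.3}
$$

Efficient, weakly efficient and locally efficient solutions all have this property, so the results below cover them as well.

**Definition 2.2.** Let $b\ge0$. Condition $(\mathrm{MFQ}_b)$ holds at $\hat v$ if there are $\bar\zeta\in L_\infty(\Delta;\mathbb R^n)$ and $\beta>0$ such that, for each $i\in I$,

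$$
d_i(\tau)^T\bar\zeta(\tau)\ge\beta\quad\text{for almost every }\tau\text{ with } h_i(\tau,\hat v(\tau))\le b .
$$

In this case we put $M=\operatorname{ess\,sup}_{\tau\in\Delta}|\bar\zeta(\tau)|$.

The qualification (MFQ) of [12] is $(\mathrm{MFQ}_b)$ for some $b>0$. It implies $(\mathrm{MFQ}_0)$, which asks for the inequality only a.e. in $\Delta_i$.

We shall use the following textbook fact.

**Proposition 2.3** ([3, Corollary 3.23]). *Let $C$ be a nonempty closed convex subset of a Hilbert space. A continuous convex function $C\to\mathbb R$ whose sublevel sets are bounded attains its minimum.*

## 3 Necessary Conditions

We first exclude directions that strictly increase all objectives and all active constraints. These directions need not be bounded.

**Lemma 3.1.** *Let $\hat v$ be locally weakly efficient and let (A) hold. Then no $\zeta\in L_2(\Delta;\mathbb R^n)$ satisfies*

$$
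\langle a_j,\zeta\rangle>0\quad(j\in J),\qquad d_i^T\zeta>0\ \text{ a.e. in }\Delta_i\quad(i\in I). \tag{3.1}
$$

*Proof.* Suppose that $\zeta$ satisfies (3.1), and take $\rho<\varepsilon$ as in Definition 2.1. Choose $\sigma>0$ so small that each of the integrable functions $c_j=a_j^T\zeta-\sigma$ has a positive integral. For $t>0$ put $v_t=\hat v+t\zeta$, and let $E_t$ be the measurable set of all $\tau\in\Delta$ such that, for all $i$ and $j$,

$$
t|\zeta(\tau)|\le\rho,\qquad h_i(\tau,v_t(\tau))\ge0,\qquad \xi_j(\tau,v_t(\tau))-\xi_j(\tau,\hat v(\tau))\ge t\,c_j(\tau). \tag{3.2}
$$

Almost every $\tau$ belongs to $E_t$ for all sufficiently small $t$, the threshold depending on $\tau$. This is clear for the first inequality. For the second, the function $t\mapsto h_i(\tau,v_t(\tau))$ is either positive at $t=0$, or vanishes there and has a positive derivative. For the third, the left side vanishes at $t=0$ and has derivative $c_j(\tau)+\sigma$ there.

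By dominated convergence, $\int_{E_t}c_j\,d\tau\to\int_\Delta c_j\,d\tau>0$ as $t\downarrow0$. Fix $t$ with $\int_{E_t}c_j\,d\tau>0$ for all $j$, and put

$$
v=\hat v+t\chi_{E_t}\zeta .
$$

The first two inequalities in (3.2) give $|v-\hat v|\le\rho$ and $v\in\Phi$. The third, together with (2.2), gives

$$
\int_\Delta\xi_j(\tau,v(\tau))\,d\tau\ \ge\ t\int_{E_t}c_j(\tau)\,d\tau>0,\qquad j\in J .
$$

Dividing by $\int_\Delta g_j(\tau,v(\tau))\,d\tau>0$ yields (2.3), a contradiction. □

**Theorem 3.2.** *Let $\hat v$ be a locally weakly efficient solution of* (MFCTP) *at which (A) and $(\mathrm{MFQ}_0)$ hold. Then there are $\hat\lambda\in\Lambda$ and $\hat u\in L_\infty(\Delta;\mathbb R^m)$ such that, a.e. in $\Delta$,*

$$
\sum_{j\in J}\hat\lambda_j\big(\nabla f_j(\tau,\hat v(\tau))-\hat w_j\nabla g_j(\tau,\hat v(\tau))\big)+\sum_{i\in I}\hat u_i(\tau)\nabla h_i(\tau,\hat v(\tau))=0, \tag{3.3}
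$$

$$
\hat u_i(\tau)\ge0,\qquad \hat u_i(\tau)\,h_i(\tau,\hat v(\tau))=0,\qquad i\in I. \tag{3.4}
$$

*Moreover, $\sum_i\hat u_i(\tau)\le KM/\beta$ a.e. in $\Delta$.*

*Proof.* Let $C$ be the set of pairs $(\lambda,u)\in\Lambda\times L_2(\Delta;\mathbb R^m)$ such that each $u_i$ is a.e. nonnegative and vanishes a.e. outside $\Delta_i$. It is a nonempty closed convex subset of $\mathbb R^k\times L_2(\Delta;\mathbb R^m)$. By (A), the residual

$$
r(\lambda,u)=\sum_{j}\lambda_ja_j+\sum_i u_id_i
$$

is a bounded linear map from this space into $L_2(\Delta;\mathbb R^n)$. For $(\lambda,u)\in C$, condition $(\mathrm{MFQ}_0)$ gives

$$
\beta\sum_iu_i\ \le\ \sum_iu_i\,d_i^T\bar\zeta\ =\ \Big(r(\lambda,u)-\sum_j\lambda_ja_j\Big)^T\bar\zeta\ \le\ M\big(|r(\lambda,u)|+K\big)\quad\text{a.e.} \tag{3.5}
$$

Hence $\beta\|u\|_2\le M\big(\|r(\lambda,u)\|_2+K\sqrt T\big)$. By Proposition 2.3, $\|r\|_2$ attains its minimum over $C$ at some pair $(\hat\lambda,\hat u)$. Put $p=r(\hat\lambda,\hat u)$.

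Let $q\in r(C)$. Since $r(C)$ is convex, $\|p+s(q-p)\|_2^2$ is minimal over $s\in[0,1]$ at $s=0$. Therefore

$$
\langle q-p,\,p\rangle\ge0 .
$$

The set $r(C)$ contains each $a_j$. It also contains $p+\chi_Sd_i$ for each measurable $S\subset\Delta_i$, as one sees by adding $\chi_S$ to $\hat u_i$. These choices of $q$ give $\langle a_j,p\rangle\ge\|p\|_2^2$ and $\int_Sd_i^Tp\,d\tau\ge0$. As $S$ is arbitrary, $d_i^Tp\ge0$ a.e. in $\Delta_i$.

Suppose that $p\neq0$, and put $\zeta=p+\delta\bar\zeta$. For small $\delta>0$ and all $j$ and $i$,

$$
\langle a_j,\zeta\rangle\ge\|p\|_2^2-\delta KMT>0,\qquad d_i^T\zeta\ge\delta\beta>0\ \text{ a.e. in }\Delta_i .
$$

This contradicts Lemma 3.1. Thus $p=0$, which is (3.3). Conditions (3.4) hold because $(\hat\lambda,\hat u)\in C$. Finally, (3.5) now reads $\beta\sum_i\hat u_i\le KM$ a.e., so $\hat u\in L_\infty(\Delta;\mathbb R^m)$. □

The version under Slater's condition, [12, Theorem 3.4], is contained in the next statement.

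**Corollary 3.3.** *Let $\hat v$ be locally weakly efficient, let (A) hold, and let each $h_i(\tau,\cdot)$ be concave for almost every $\tau$. Suppose that there are $\bar\eta\in\Phi$ and $\beta>0$ with $h_i(\tau,\bar\eta(\tau))\ge\beta$ a.e. in $\Delta_i$, $i\in I$. Then (3.3) and (3.4) hold for some $(\hat\lambda,\hat u)\in\Lambda\times L_\infty(\Delta;\mathbb R^m)$.*

*Proof.* By concavity, $d_i(\tau)^T(\bar\eta(\tau)-\hat v(\tau))\ge h_i(\tau,\bar\eta(\tau))\ge\beta$ a.e. in $\Delta_i$. Thus $(\mathrm{MFQ}_0)$ holds with $\bar\zeta=\bar\eta-\hat v$. □

The proofs are now complete. To compare the statements with [12], we recall the additional hypothesis made there. Let $b>0$ be as in (MFQ), and let $\delta_i$ be the indicator function of $\{\tau:h_i(\tau,\hat v(\tau))\le b\}$. For $z\in\mathbb R^n$, $j\in J$ and $i\in I$, put

$$
\phi_j(\tau,z)=-\int_\Delta a_j(s)^Tz\,ds,\qquad \phi_{k+i}(\tau,z)=-h_i(\tau,\hat v(\tau))-\delta_i(\tau)\,d_i(\tau)^Tz .
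$$

Condition (RC) asks for $\bar v\in L_\infty(\Delta;\mathbb R^n)$, $R\ge0$ and $\alpha>0$ with the following property. For almost every $\tau$ and every $z$ with $|z-\bar v(\tau)|\ge R$, some unit vector $y$ satisfies $\nabla\phi_l(\tau,z)^Ty\ge\alpha$ for all indices $l$ that maximize $\phi_l(\tau,z)$.

**Remark 3.4.** Theorem 3.3 of [12] assumes (A), (MFQ) and (RC), so it follows from Theorem 3.2. One point of notation should be noted. Our equation (3.3) is equation (3.16) of [12], the form derived in the proof there and used in the examples. In the statement of that theorem, the first sum is abbreviated to $\hat\lambda^T(\nabla f-e\hat w^T\nabla g)$ with $e=(1,\dots,1)^T$.

This abbreviation must be read as in (3.3), because a literal matrix product would make the statement false. To see this, take $T=n=1$, $f_1=h_1=1+3v$, $f_2=1+v$, $g_1=g_2=1+2v$ and $\hat v=0$. The two ratios always add up to $2$, so $\hat v$ is efficient. Conditions (2.1) and (A) hold, and (MFQ) is vacuous for $b=\frac12$. Since $(\phi_1,\phi_2,\phi_3)=(-z,z,-1)$, condition (RC) holds with $\bar v=0$ and $R=\alpha=1$. The literal product would require $3\hat\lambda_1+\hat\lambda_2=4$, which is impossible in $\Lambda$. Equation (3.3) holds with $\hat\lambda=(\frac12,\frac12)$ and $\hat u=0$.

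The first example shows that dropping (RC) enlarges the class of problems covered.

**Example 3.5.** Consider

$$
\max\left(\frac{\int_0^1e^{-v_1(\tau)}d\tau}{\int_0^1(1+v_2^2(\tau))\,d\tau},\ \frac{1}{\int_0^1(1+2\tau v_1(\tau))\,d\tau}\right)\quad\text{s.t.}\quad v_1(\tau)-\sin^2v_2(\tau)\ge0\ \text{ a.e.}
$$

Feasible points have $v_1\ge0$, so both ratios are at most $1$ and $\hat v=0$ is efficient. Here $a_1=(-1,0)^T$, $a_2=(-2\tau,0)^T$ and $d_1=(1,0)^T$. Conditions (A) and (MFQ) hold with $K=2$, $\bar\zeta=(1,0)^T$ and $\beta=M=1$. Theorem 3.2 applies, and its conclusions hold for any $\hat\lambda\in\Lambda$ with $\hat u(\tau)=\hat\lambda_1+2\tau\hat\lambda_2$.

On the other hand, $\phi_1=\phi_2=z_1$ and $\phi_3=-z_1$. All three are maximal on the unbounded line $z_1=0$, where (RC) would require both $y_1\ge\alpha$ and $-y_1\ge\alpha$. Hence (RC) fails.

The second example explains the role of the sets $E_t$. It adapts a classical counterexample to differentiation under the integral sign (see [10]).

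**Example 3.6.** Let $T=k=m=n=1$, $g_1=h_1=1$ and

$$
f_1(\tau,v)=2-|v|^3\tau^{-2}e^{-v^2/\tau},\qquad \tau>0 .
$$

Since $0\le2-f_1\le\tau^{-1/2}$, condition (2.1) holds and $\hat v=0$ is optimal. Conditions (A) and (MFQ) hold at $\hat v$, with $a_1=0$. For constant functions $v\equiv t$, however,

$$
\int_0^1f_1(\tau,t)\,d\tau=2-|t|e^{-t^2},
$$

which is not differentiable at $t=0$. Thus (A) alone does not give the Fréchet differentiability invoked in the proof of [12, Lemma 3.1], and a multiplier rule for differentiable functionals on $L_\infty$ does not apply directly. Our Lemma 3.1 differentiates only at a fixed time $\tau$, so it covers such data.

## 4 Conclusion

Under (A) and a uniform Mangasarian–Fromovitz condition on the active constraints, the multipliers at a locally weakly efficient solution of (MFCTP) are obtained from one convex least-squares problem. This proves the necessary conditions of [12] without the regularity condition (RC), and gives the bound $\sum_i\hat u_i\le KM/\beta$. The argument relies on the constraints acting separately at each time, which allows a variation to be switched off on any measurable set. Constraints that couple different times, such as those of Volterra type, would require a further argument.

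## References

[1] A.V. Arutyunov, S.E. Zhukovskiy and B. Marinković, Theorems of the alternative for systems of convex inequalities, *Set-Valued Var. Anal.* 27 (2019) 51–70.

[2] R. Bellman, Bottleneck problems and dynamic programming, *Proc. Natl. Acad. Sci.* 39 (1953) 947–951.

[3] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[4] E. Casas and F. Tröltzsch, Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers, *ESAIM Control Optim. Calc. Var.* 27 (2021), Paper 2.

[5] A. Dax, The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: a review, *Ann. Oper. Res.* 46–47 (1993) 9–60.

[6] A. Dax, An elementary proof of Farkas' lemma, *SIAM Rev.* 39 (1997) 503–507.

[7] J.-A. Désidéri, Multiple-gradient descent algorithm (MGDA) for multiobjective optimization, *C. R. Math. Acad. Sci. Paris* 350 (2012) 313–318.

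[8] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967) 492–498.

[9] J. Fliege and B.F. Svaiter, Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.* 51 (2000) 479–494.

[10] B.R. Gelbaum and J.M.H. Olmsted, *Counterexamples in Analysis*, Holden-Day, San Francisco, 1964.

[11] A. Jović, New optimality conditions in vector continuous-time programming, *Yugosl. J. Oper. Res.* 31 (2021) 329–338.

[12] A. Jović, Necessary and sufficient optimality conditions and a new approach for solving the smooth multiobjective fractional continuous-time programming problem, *Pac. J. Optim.* 19 (2023) 441–461.

[13] A. Jović and B. Marinković, New optimality criteria for convex continuous-time problems of vector optimization, *Optimization* 71 (2022) 4555–4570.

[14] M.R.C. do Monte, R.B. Moreira and V.A. de Oliveira, Asymptotic KKT conditions for continuous-time nonlinear programming, arXiv:2605.12751, 2026.

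[15] M.R.C. do Monte and V.A. de Oliveira, Necessary optimality conditions for continuous-time optimization problems with equality and inequality constraints, arXiv:1802.03378, 2018.

[16] M.R.C. do Monte and V.A. de Oliveira, Necessary conditions for continuous-time optimization under the Mangasarian–Fromovitz constraint qualification, *Optimization* 69 (2020) 777–798.

[17] R.B. Moreira, M.R.C. do Monte and V.A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898, 2026.

[18] F. Tröltzsch, Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints, *SIAM J. Optim.* 15 (2005) 616–634.

[19] G.J. Zalmai, Continuous-time multiobjective fractional programming, *Optimization* 37 (1996) 1–25.
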